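# On Efficient Monte Carlo Integration With Few Draws From Each of Many Samplers

Claude

*Autonomous unpublished manuscript*

Tan (2004) identified the lowest asymptotic variance available to bridge sampling, and showed that maximum likelihood attains it when the samplers are fixed and every sample size tends to infinity. We ask when this variance can be attained by designs with many samplers and as few as one draw from each. Suppose that $m$ samplers with connected overlap supply at least $c$ independent draws each, and let $v$ be the largest relative variance that Tan's formula assigns to a normalizing constant, measured against a reference sampler. For every integrand with finite variance, a ratio of two permanents differs from the efficient linear approximation by at most $C_c\{v^{1/2}+(mv^{2c+1})^{1/2}\}$ standard errors in mean, where $C_c$ depends only on $c$. The exponent is sharp in the worst case. For fixed $c$ and $v\to0$, a uniformly efficient estimator exists if and only if $mv^{2c+1}\to0$, and maximum likelihood can fail well inside this range. We also give a randomized confidence interval for a ratio of two normalizing constants whose coverage is exact. It has the efficient length under the same condition, provided that the two samplers concerned are sampled often enough and the randomization is suitably scaled.

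KEY WORDS: Biased sampling; Bridge sampling; Conditional likelihood; Normalizing constant; Path sampling; Permanent.

## 1. INTRODUCTION

Let $\mu$ be a $\sigma$-finite baseline measure on a space $\mathcal X$, and let $q_1,\dots,q_m$ ($m\ge2$) be nonnegative functions with finite positive integrals $Z_j$. The sampler $P_j$ has density $p_j=q_j/Z_j$ and supplies $n_j\ge1$ draws. All $n=\sum_jn_j$ draws $x_1,\dots,x_n$ are independent. For a real-valued integrand $q$, the goal is to estimate
$$\theta=\frac1{Z_1}\int q\,d\mu .$$
We work in the model of Kong, McCullagh, Meng, Nicolae, and Tan (2003), in which an estimator may use the functions $q,q_1,\dots,q_m$ and the draws, but not $\mu$.

The classical theory holds the samplers and the proportions $n_j/n$ fixed. Bennett (1976) and Meng and Wong (1996) found the optimal bridge between two samplers. Tan (2004, thm. 1) proved for general $m$ that the maximum likelihood estimator (MLE) has the least asymptotic variance among extended bridge sampling estimators. The MLE is Vardi's (1985) biased sampling estimator, whose large-sample efficiency was studied by Gill, Vardi, and Wellner (1988). In chemistry it is called MBAR (Shirts and Chodera 2008).

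This theory does not cover designs that spread their effort over many samplers. Path sampling (Gelman and Meng 1998), for example, may use a different sampler for every draw.

The closest finite-sample result is due to Micaletto (2026, thm. 13). Let $v_{jl}$ be the variance that the classical formula gives for $\log(Z_j/Z_l)$, and put $r_{jl}=v_{jl}+n_j^{-1}+n_l^{-1}$ and $r=\max_{j\ne l} r_{jl}$. If $mr$ is below a small constant, then the MLE of $\log(Z_j/Z_l)$ is within order $m(r_{jl}r)^{1/2}$ of its linear approximation with high probability. To deduce efficiency from this bound one needs $m^2r\to0$, and hence many more than $m^2$ draws from every sampler. The bound also involves the unknown overlaps, so it does not provide a confidence interval.

We consider two questions. Write $v=\max_jv_{j1}$, and let $c\ge1$ be an integer with $n_j\ge c$ for all $j$.

(I) *When is the minimum variance attainable?* For fixed $c$ we show that $mv^{2c+1}\to0$ is sufficient, uniformly over integrands with finite variance. Taking $c=1$, the condition $v=o(m^{-1/3})$ suffices for every allocation of the draws. A sharper form of the bound does not grow with $m$ when the samplers lie along a path of bounded length. Conversely, if $v\to0$ but $mv^{2c+1}$ does not, then there are designs on which no estimator is uniformly efficient. The estimator that reaches the threshold is not the MLE, and an example shows that it cannot be (Sec. 2).

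(II) *Can the error be assessed from the draws?* Deleting a random number of draws from two samplers produces an exact one-parameter likelihood for the ratio of their normalizing constants, whatever the other samplers are. The resulting confidence limits have exact coverage. They are efficient under the condition in (I) if the number of deleted draws is large compared with $v_{21}^{-1/2}$ and small compared with $n_1$ and $n_2$ (Sec. 3).

## 2. FULL MODEL

Put $\nu=\sum_jn_jp_j$, and write $E_j$ for expectation under $P_j$. Throughout we make the same assumptions as Tan (2004):

- $\nu>0$ on $\mathcal X$;
- the graph joining $j$ and $l$ when $\mu(q_jq_l>0)>0$ is connected;
- $\int q^2/\nu\,d\mu<\infty$.

We first express the minimum variance in a form that does not refer to a limit. Let $H$ be the space of functions $g$ with $\int g^2/\nu\,d\mu<\infty$ and $\int g\,d\mu=0$. For $g\in H$, define
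$$V(g)=\min\Big\{\sum_jn_jE_jf_j^2:\ E_jf_j=0\text{ for all }j,\ \ \sum_jn_jf_jp_j=g\Big\}.\tag{1}$$
Let $j(i)$ be the sampler that produced $x_i$. Using the minimizing functions $f_j$, put
$$L(g)=\sum_{i=1}^nf_{j(i)}(x_i).$$
This is a sum of independent terms, with mean 0 and variance $V(g)$. Finally, let
$$v=\max_jV(p_j-p_1).$$

**Lemma 1.** (a) The minimizer in (1) exists, is unique, and is linear in $g$. It has the form $f_j=u-E_ju$ for a single function $u$, and $\int ug\,d\mu=V(g)$.

(b) For $g\in H$,
$$\Big(\int\frac{g^2}{\nu}\,d\mu\Big)^{1/2}\le V(g)^{1/2}\le\Big(\int\frac{g^2}{\nu}\,d\mu\Big)^{1/2}+v^{1/2}\int|g|\,d\mu .$$

(c) For $g=q/Z_1-\theta p_1$, the number $V(g)$ is the variance given for the MLE of $\theta$ by formula (8) of Tan (2004).

Parts (a) and (c) restate the classical theory, and (c) shows that $v$ agrees with its description in Section 1. In the rest of this section, $V$ and $L$ refer to $g=q/Z_1-\theta p_1$. By Tan's results, no extended bridge sampling estimator has a smaller first-order variance than $V$.

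Along a sequence of problems with $V>0$, we call an estimator $\check\theta$ *efficient* if
$$(\check\theta-\theta-L)/V^{1/2}\to0\quad\text{in probability}.$$
This is the property that the MLE has in the classical limit. It implies that $(\check\theta-\theta)/V^{1/2}$ is asymptotically standard normal whenever $L$ satisfies Lindeberg's condition.

### 2.1 Attaining the Minimum Variance

Number the draws so that $j(n)=1$. Let $W$ be the permanent of the $n\times n$ matrix with $(i,l)$th entry $q_{j(i)}(x_l)$, which is positive with probability 1. Let $W_q$ be the permanent obtained when the last row is replaced by $(q(x_1),\dots,q(x_n))$. We estimate $\theta$ by
$$\tilde\theta=W_q/W.\tag{2}$$

When $q_1$ is positive, (2) is the conditional expectation of the one-draw importance sampling estimator $q(x_n)/q_1(x_n)$ given the unordered sample. The weights are those used under weighted exchangeability by Tibshirani, Barber, Candès, and Ramdas (2019), and we claim no novelty for the construction. For $q\ge0$, both permanents can be approximated to a prescribed relative error in randomized polynomial time (Jerrum, Sinclair, and Vigoda 2004).

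The number of distinguishable samplers will be measured by the Shtarkov integral
$$S=\int\max_jp_j\,d\mu,\qquad 1\le S\le m.$$
Our main result follows. All proofs are in the Appendix.

**Theorem 1.** For each integer $c\ge1$ there is a constant $C_c$ with the following property. For every design with $\min_jn_j\ge c$ and every integrand satisfying the assumptions of this section,
$$E\,|\tilde\theta-\theta-L|\le C_c\,\eta\,V^{1/2},\qquad \eta=v^{1/2}+v^{c}\{\min(S,mv)\}^{1/2}.\tag{3}$$
In particular, for fixed $c$, the estimator (2) is efficient along any sequence of problems for which $mv^{2c+1}\to0$ or $Sv^{2c}\to0$.

No bound on density ratios and no spectral gap is assumed. The state space, the samplers, the allocation, and the integrand may all change along the sequence.

Because (2) is linear in $q$, the bound applies to every linear combination of the ratios $Z_j/Z_1$ and other integrals. Thus the whole minimum variance matrix of Tan's theorem is attained, uniformly over directions. In the classical limit $v=O(n^{-1})$, and the remainder in (3) is $O(n^{-1})$.

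Here is a case with one draw per sampler.

**Corollary 1.** Suppose that $m=n$, that every $n_j=1$, and that
$$\int(p_{j+1}^{1/2}-p_j^{1/2})^2\,d\mu\le(\ell/n)^2\le1/2,\qquad 1\le j<n.$$
Then $v\le8\ell^2/n$ and $S\le1+\ell$. Consequently, for an absolute constant $C$,
$$E\,|\tilde\theta-\theta-L|\le C\Big\{\frac{\ell}{n^{1/2}}+\frac{\ell^2(1+\ell)^{1/2}}{n}\Big\}V^{1/2}.$$

So single draws at equally spaced points of any path of finite Hellinger length can be combined efficiently, in any dimension.

The proof of Theorem 1 describes how the law of the unordered sample changes when the distribution of one draw is replaced. Han and Niles-Weed (2024, thm. 1.6) bounded this change in total variation for families of finite $\chi^2$ diameter, with a constant exponential in the $\chi^2$ capacity. We need the leading term of the change, which is supplied by (A.1).

### 2.2 Illustration

Let $\mathcal X=\{1,\dots,m\}$. Let $q_j$ be the indicator of $\{1,j\}$, let $q$ be the indicator of $\{2,\dots,m\}$, and take $n_j=c$ for all $j$. Write
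$$\mu(\{1\})=1,\qquad \mu(\{j\})=\frac{t_j}{1-t_j}\quad(j\ge2).$$
The number $B_j$ of draws equal to $j$ is binomial$(c,t_j)$ for $j\ge2$.

Only $P_j$ charges the point $j$, so the constraints in (1) have a unique solution. For $g=p_j-p_1$, its only nonzero component is $f_j(x)=(1\{x=j\}-t_j)/\{c(1-t_j)\}$. With sums and maxima over $j\ge2$, it follows that
$$\theta=\sum_j\frac{t_j}{1-t_j},\quad L=\sum_j\frac{B_j/c-t_j}{(1-t_j)^2},\quad V=\sum_j\frac{t_j}{c(1-t_j)^3},\quad v=\max_j\frac{t_j}{c(1-t_j)}.\tag{4}$$
The MLE and the estimator (2) are, respectively,
$$\hat\theta=\sum_j\frac{B_j}{c-B_j}\qquad\text{and}\qquad\tilde\theta=\sum_j\frac{B_j}{c-B_j+1}.$$

Suppose that all $t_j$ lie in $[\varepsilon/4,\varepsilon/2]$ with $\varepsilon\le1$, so that $v\le\varepsilon$. If $m\varepsilon^c\to\infty$, then some $B_j$ equals $c$ with probability tending to 1. Therefore, throughout the range
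$$m^{-1/c}\ll\varepsilon\ll m^{-1/(2c+1)},$$
the MLE is infinite with probability tending to 1, whereas $\tilde\theta$ is efficient.

### 2.3 The Threshold

The same example shows that the second term of $\eta$ cannot be improved in general by choosing another estimator. The proof uses two priors with matching moments, a method developed by Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

**Theorem 2.** For each $c\ge1$ there are $a_c>0$ and $\varepsilon_c\in(0,1)$ with the following property. Suppose that $\varepsilon\le\varepsilon_c$ and $m\varepsilon^{2c}\ge1$. In the design of Section 2.2, for every estimator $\check\theta$, possibly randomized, there are $t_2,\dots,t_m\in[\varepsilon/4,\varepsilon/2]$ such that
$$\Pr\big\{|\check\theta-\theta-L|\ge a_c\,(m\varepsilon^{2c+1})^{1/2}V^{1/2}\big\}\ge1/3.$$

**Corollary 2.** Fix $c$, and consider a sequence of pairs $(m,\varepsilon)$ with $\varepsilon\to0$. There is an estimator that is efficient uniformly over all problems with $m$ samplers, $\min_jn_j\ge c$, and $v\le\varepsilon$ if and only if
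$$m\varepsilon^{2c+1}\to0 .$$
If $m\varepsilon^{2c+1}\to\infty$, then no estimator has error $O_p(V^{1/2})$ uniformly over these problems.

The necessity is a statement about the class of problems. A particular design may be easier, as the term $S$ in (3) indicates.

## 3. CONDITIONAL LIKELIHOOD

Now consider $\psi=\log(Z_2/Z_1)$, and write $V=V(p_2-p_1)$ and $L=L(p_2-p_1)$.

Geyer's (1994) reverse logistic regression suggests basing inference on the sampler labels given the pooled draws. With fixed sample sizes, however, that conditional law does not involve the normalizing constants (see Kong et al. 2003). We therefore make two of the sample sizes random.

Fix an integer $s$ with $1\le s<\min(n_1,n_2)$. Independently of the draws, choose $K$ uniformly from $\{0,\dots,s\}$. Delete the last $K$ draws of $P_1$ and the last $s-K$ draws of $P_2$, and let $\mathbf y$ consist of the remaining $n-s$ draws in random order.

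Let $W_k(\mathbf y)$ be the permanent $W$ formed from $\mathbf y$ with sample sizes $(n_1-k,\ n_2-s+k,\ n_3,\dots,n_m)$. Given $K=k$, the density of $\mathbf y$ is $W_k(\mathbf y)e^{-k\psi}$ times a constant not depending on $k$. Hence
$$\Pr(K=k\mid\mathbf y)=\pi_\psi(k),\qquad \pi_b(k)=\frac{W_k(\mathbf y)e^{-kb}}{\sum_{l=0}^sW_l(\mathbf y)e^{-lb}}.\tag{5}$$
This exponential family depends on $\mu$ only through $\psi$.

We form randomized confidence limits in the manner of Stevens (1950). With $\xi$ an independent uniform variable on $(0,1)$, let
$$G(b)=\sum_{k<K}\pi_b(k)+\xi\pi_b(K),\qquad \hat\psi_\alpha=\inf\{b:G(b)\ge\alpha\}\in[-\infty,\infty].$$
Denote by $z_\alpha$ the $\alpha$ quantile of the standard normal distribution function $\Phi$.

**Theorem 3.** Let $0<\alpha<1$.

(a) For every design with $\min(n_1,n_2)>s$ and every $\mu$,
$$\Pr(\psi<\hat\psi_\alpha)=\Pr(\psi\le\hat\psi_\alpha)=\alpha .$$

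(b) Fix $c$, and consider a sequence of problems with $\min_jn_j\ge c$ and $\eta\to0$. If $sV^{1/2}\to\infty$ and $s/\min(n_1,n_2)\to0$, then $L/V^{1/2}$ is asymptotically standard normal and
$$\hat\psi_\alpha=\psi+L+z_\alpha V^{1/2}+o_p(V^{1/2}).$$

Thus $[\hat\psi_{\alpha/2},\hat\psi_{1-\alpha/2}]$ has coverage exactly $1-\alpha$, and $\hat\psi_{1/2}$ is exactly median unbiased. Under (b), the length of the interval is $\{2z_{1-\alpha/2}+o_p(1)\}V^{1/2}$, although no variance has been estimated.

A suitable $s$ exists whenever $\min(n_1,n_2)V^{1/2}\to\infty$. If $V$ is of order $n^{-1}$, it is enough that the two samplers of interest receive many more than $n^{1/2}$ draws. Each remaining sampler may supply a single draw.

For the mean of a bounded variable, intervals that are valid in finite samples and asymptotically efficient were given by Romano and Wolf (2000); see also Ming, Ramdas, Shen, Wang, and Waudby-Smith (2026). In Theorem 3 an unbounded number of unknown normalizing constants must also be eliminated.

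## 4. SUMMARY

The minimum variance of bridge sampling remains attainable far outside the limit in which it was derived. With at least $c$ independent draws per sampler and $v\to0$, the worst-case boundary is $mv^{2c+1}\to0$. A ratio of permanents reaches this boundary, and the MLE does not. For two sufficiently sampled distributions, efficiency can be combined with exact coverage.

The bound (3) controls the remainder in mean, and we make no claim about the second moment of $\tilde\theta$. The constants $C_c$ have not been optimized. We have not treated Markov chain draws, or Tan's second situation, in which the normalizing constants are known.

## APPENDIX: PROOFS

### Proof of Lemma 1

(a) The matrix $Q_{jl}=n_l\int p_jp_l/\nu\,d\mu$ is stochastic and irreducible, with stationary distribution $(n_j/n)$. Put $a_j=E_j(g/\nu)$. Because $\sum_jn_ja_j=\int g\,d\mu=0$, the system $(I-Q)b=a$ has a solution. Let
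$$u=\Big(g+\sum_ln_lb_lp_l\Big)\Big/\nu .$$
Then $\int u^2\nu\,d\mu<\infty$ and $E_ju=b_j$, so $f_j=u-E_ju$ is feasible in (1). For any other feasible square-integrable $(f_j')$,
$$\sum_jn_jE_j[(f_j'-f_j)f_j]=\int u\sum_jn_j(f_j'-f_j)p_j\,d\mu=0 .$$
Hence $(f_j)$ is the unique minimizer. It is linear in $g$, and $\int ug\,d\mu=\sum_jn_jE_j(uf_j)=V(g)$. In particular, $V^{1/2}$ is an inner product norm on $H$.

(b) The Cauchy–Schwarz inequality gives $g^2\le\nu\sum_jn_jf_j^2p_j$, which proves the lower bound. For the upper bound, write
$$g=\sum_jn_j(g/\nu-a_j)p_j+\sum_jn_ja_j(p_j-p_1).$$
By (1), $V$ of the first sum is at most $\int g^2/\nu\,d\mu$. For the second sum, use the triangle inequality and $\sum_jn_j|a_j|\le\int|g|\,d\mu$.

(c) Let $n\to\infty$ with the samplers and proportions fixed, so that the functions $n_jf_j$ do not change. Normalize the MLE $\hat\mu$ so that $\hat Z_1=Z_1$. The likelihood equations give $\sum_iu(x_i)=\sum_jn_j\hat Z_j^{-1}\int uq_j\,d\hat\mu$, and $\hat\theta-\theta=\int g\,d\hat\mu$. Therefore
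$$\hat\theta-\theta-L=\sum_j(1-Z_j/\hat Z_j)\int n_jf_jp_j\,d\hat\mu .$$
By the root-$n$ consistency of the MLE (Tan 2004, sec. 2), each term is $O_p(n^{-1/2})o_p(1)$. Thus $nV$ is the limiting variance of $n^{1/2}(\hat\theta-\theta)$. Both $nV$ and $n$ times Tan's formula depend on the sample sizes only through the proportions, so they agree for every design. ∎

### Proof of Theorem 1

The letter $C$ denotes constants depending only on $c$. A *test function* is a measurable symmetric function $\varphi$ of $n$ points with $|\varphi|\le1$. We prove that for every $g\in H$ and every test function,
$$\Big|E\int\varphi(x_1,\dots,x_{n-1},y)\,g(y)\,d\mu(y)-E[\varphi(x_1,\dots,x_n)L(g)]\Big|\le C\eta V(g)^{1/2}.\tag{A.1}$$

*Step 1: (A.1) implies the theorem.* The symmetrized density of the sample is $W/(n!\prod_iZ_{j(i)})$. Thus, if $\varphi$ vanishes on $\{W=0\}$,
$$E[\varphi\tilde\theta]=\int\frac{\varphi W_q}{n!\prod_iZ_{j(i)}}\,d\mu^{n}=E\int\varphi(x_1,\dots,x_{n-1},y)\frac{q(y)}{Z_1}\,d\mu(y).$$
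For $g=q/Z_1-\theta p_1$, the first term in (A.1) is then $E[\varphi(\tilde\theta-\theta)]$. By Lemma 1(a), $L$ is a symmetric function of the draws. Taking $\varphi=\operatorname{sign}(\tilde\theta-\theta-L)1\{W>0\}$ gives (3).

*Step 2: Exchanging points.* Let $I=\{1,\dots,n-1\}$. For an integrable function $U(x_I;y)$, define the seminorm
$$[U]=\sup_\varphi\Big|E\int\varphi(x_I,y)U(x_I;y)\,d\mu(y)\Big|\le E\int|U|\,d\mu .$$
Call $U$ and $U'$ *equivalent* if $[U-U']=0$. We use the following rule:

> If $U=h(x_I;y)p_j(y)$, and $i\in I$ has $j(i)=j$, then interchanging $x_i$ and $y$ in $h$ gives an equivalent function.

The rule holds because both variables are integrated against $P_j$ and $\varphi$ is symmetric.

For $F\subset I$, call a function of $x_F$ *degenerate* if it has mean zero in each of its variables separately. Degenerate functions belonging to different sets $F$ are orthogonal (Hoeffding 1948). We say that $T$ has *degree* $k$ if $T=\sum_{|F|=k}T_F$, where each $T_F$ is a square-integrable, degenerate, $H$-valued function of $x_F$. Put
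$$\|T\|^2=E\,V(T)=\sum_FE\,V(T_F),$$
and let $M_k$ be the least constant such that $[T]\le M_k\|T\|$ for all $T$ of degree $k$. If $k>n-1$, set $M_k=0$. Because $\int\nu\,d\mu=n$, Lemma 1(b) gives $\int|g|\,d\mu\le\{nV(g)\}^{1/2}$. Hence
$$M_k\le n^{1/2}<\infty.\tag{A.2}$$

Now write $g=\sum_{i=1}^nf_{j(i)}p_{j(i)}$, and exchange $y$ with $x_i$ in the $i$th term for each $i<n$. This shows that $g$ is equivalent to $L(g)p_1(y)+T_1$, where $L(g)$ is evaluated at $x_n=y$ and
$$T_1=\sum_{i<n}f_{j(i)}(x_i)\,(p_{j(i)}-p_1).$$
So the left side of (A.1) is at most $[T_1]$. The function $T_1$ has degree 1 and $\|T_1\|^2\le vV(g)$. Therefore
$$[T_1]\le M_1v^{1/2}V(g)^{1/2}.\tag{A.3}$$

*Step 3: Two easy cases, and regions dominated by few draws.* Put
$$k_0=2c+1,\qquad\tau=\frac1{16(k_0+1)^3},\qquad d=\min(S,mv).$$
If $n<2/\tau$, then (A.2) and (A.3) prove (A.1).

For any numbers $b_j\ge0$, the Cauchy–Schwarz inequality gives
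$$\int\Big(\sum_jb_jp_j^2\Big)^{1/2}d\mu\le\int\Big(\max_jp_j\cdot\sum_jb_jp_j\Big)^{1/2}d\mu\le\Big(S\sum_jb_j\Big)^{1/2}.\tag{A.4}$$
Taking second moments at each $y$, we obtain $[T_1]\le(S^{1/2}+1)V(g)^{1/2}$. If $v>\tau$, then $\eta\ge\tau^c(\tau S)^{1/2}$, and (A.1) follows again.

From now on assume that $n\ge2/\tau$ and $v\le\tau$. Define
$$D_j=\{p_j>\tau\nu\},\qquad\delta_j=P_j(D_j).$$
Because $\nu/n$ is an average of the $p_l$, Lemma 1(b) gives $\int(p_j-\nu/n)^2/\nu\,d\mu\le4v$. On $D_j$ we have $p_j-\nu/n\ge p_j/2$, and thus $p_j\le4(p_j-\nu/n)^2/(\tau\nu)$. Hence $\delta_j\le16v/\tau$.

Each point lies in at most $1/\tau$ of the sets $D_j$, so also $\sum_j\delta_j\le S/\tau$. The two bounds together give
$$\Delta^2:=\sum_j\delta_j^{c+1}\le Cv^cd.\tag{A.5}$$

For $f\in L^2(P_j)$, let $\Pi_jf$ equal $f$ on $D_j$, and equal the conditional mean of $f$ over $D_j^c$ on that complement. Then $\Pi_j$ is an orthogonal projection that preserves means. If $E_jf=0$, then
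$$E_j|\Pi_jf|\le2E_j\big[|\Pi_jf|\,1_{D_j}\big]\tag{A.6}$$
and
$$V\big((f-\Pi_jf)p_j\big)^{1/2}\le2\tau^{1/2}\{E_j(f-\Pi_jf)^2\}^{1/2}.\tag{A.7}$$
Inequality (A.6) holds because $\Pi_jf$ has mean zero and is constant off $D_j$. Inequality (A.7) follows from Lemma 1(b), because $f-\Pi_jf$ vanishes wherever $p_j>\tau\nu$, and $v\le\tau$.

*Step 4: A recursion.* We claim that for $1\le k\le k_0$,
$$M_k\le C\min\{1+v^{1/2}M_{k+1},\ S^{1/2}\}+C\Delta\,1\{k\ge c\}.\tag{A.8}$$

Let $T$ have degree $k$. Applying the linear map of Lemma 1(a) to each $T_F$ gives
$$T=\sum_F\sum_jn_jh_{F,j}(x_F;y)\,p_j(y),\qquad\sum_{F,j}n_j\|h_{F,j}\|_2^2=\|T\|^2.$$
Here $h_{F,j}$ is degenerate in all its variables, including $y$, and $y$ has law $P_j$ in the norm. Let $a_j(F)$ be the number of indices $i\in I\setminus F$ with $j(i)=j$. We divide the pairs $(F,j)$ into three groups.

(i) *Pairs with $a_j(F)\ge1$.* Split the term into $a_j(F)$ equal parts, and in each part exchange $y$ with a different one of these draws. The sum over the group is then equivalent to
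$$U=\sum_F\sum_{i\in I\setminus F}w_{F,i}\,p_{j(i)}(y),\qquad w_{F,i}=\frac{n_{j(i)}}{a_{j(i)}(F)}\,h_{F,j(i)}(x_F;x_i).$$
Because $n_j\le a_j(F)+k+1$, we have $n_j/a_j(F)\le k+2$, and so
$$\sum_{F,i}Ew_{F,i}^2\le(k+2)\|T\|^2.$$
The function $w_{F,i}$ is degenerate on $F\cup\{i\}$, and each set of size $k+1$ arises from $k+1$ pairs $(F,i)$. It follows that $U=wp_1+T'$, where

- $w=\sum w_{F,i}$ satisfies $(Ew^2)^{1/2}\le(k+2)\|T\|$;
- $T'=\sum w_{F,i}(p_{j(i)}-p_1)$ has degree $k+1$ and $\|T'\|\le(k+2)v^{1/2}\|T\|$.

The same orthogonality gives $EU(y)^2\le(k+1)\sum_{F,i}Ew_{F,i}^2\,p_{j(i)}(y)^2$, to which (A.4) applies. Thus
$$[U]\le(k+2)\min\{1+v^{1/2}M_{k+1},\ S^{1/2}\}\,\|T\|.$$

(ii) *Pairs with $j=1$ and $a_1(F)=0$.* These occur only if $n_1\le k+1$. By orthogonality, their sum has seminorm at most
$$n_1\Big(\sum_F\|h_{F,1}\|_2^2\Big)^{1/2}\le(k+1)^{1/2}\|T\|.$$

(iii) *Pairs with $j\ne1$ and $a_j(F)=0$.* Here $F$ contains every draw of sampler $j$, so $c\le n_j\le k$. In particular, this group is empty if $k<c$.

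Consider the $n_j+1$ variables consisting of these draws and $y$, all of which have law $P_j$. On them use the identity
$$1=\Pi_j^{\otimes(n_j+1)}+\sum_{l=0}^{n_j}\Pi_j^{\otimes l}\otimes(1-\Pi_j)\otimes1^{\otimes(n_j-l)}.\tag{A.9}$$
Each operator on the right preserves degeneracy and has norm at most 1.

First take the terms arising from the sum over $l$. In each, exchange $y$ with the variable on which $1-\Pi_j$ acts. The total is then equivalent to a function $T''$, again of degree $k$. By (A.7), summing over those $j$ for which $(F,j)$ is in this group,
$$\{EV(T''_F)\}^{1/2}\le2\tau^{1/2}\sum_jn_j(n_j+1)\|h_{F,j}\|_2\le2\tau^{1/2}(k+1)k^{1/2}\{EV(T_F)\}^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and the fact that these $n_j$ add up to at most $k$. The choice of $\tau$ gives $\|T''\|\le\|T\|/2$, so
$$[T'']\le\tfrac12M_k\|T\|.$$

Next take the first term of (A.9). For each $j$, let $h_j^*$ be the sum of $\Pi_j^{\otimes(n_j+1)}h_{F,j}$ over the sets $F$ in this group. Apply (A.6) in each of the $n_j+1$ variables, and then the Cauchy–Schwarz inequality. This gives
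$$\|h_j^*\|_1\le2^{n_j+1}\delta_j^{(n_j+1)/2}\|h_j^*\|_2\le2^{k+1}\delta_j^{(c+1)/2}\Big(\sum_F\|h_{F,j}\|_2^2\Big)^{1/2}.$$
Consequently,
$$\Big[\sum_jn_jh_j^*p_j\Big]\le\sum_jn_j\|h_j^*\|_1\le2^{k+1}k^{1/2}\Delta\|T\|.$$

Add the bounds for the three groups and take the supremum over $\|T\|\le1$. By (A.2), the term $M_k/2$ can be moved to the left side. The minimum in (A.8) is at least 1, so it absorbs the contribution of group (ii). This proves (A.8).

*Step 5: Conclusion.* By (A.5) and (A.8), $M_{k_0}\le CS^{1/2}$. Use the first entry of the minimum in (A.8) for $k=k_0-1,\dots,1$. Because $\Delta$ enters only when $k\ge c$, we obtain
$$M_1\le C\{1+v^{(c-1)/2}\Delta+v^cS^{1/2}\}.$$
Now (A.5) and the inequality $vS\le d$ give $v^{1/2}M_1\le C(v^{1/2}+v^cd^{1/2})=C\eta$. Together with (A.3), this proves (A.1). ∎

### Proof of Corollary 1

For neighboring densities $p=p_j$ and $p'=p_{j+1}$, put $u=(p'-p)/(p+p')$, with $0/0=0$, and
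$$\lambda=\int\frac{(p'-p)^2}{p+p'}\,d\mu\le2(\ell/n)^2\le1 .$$
The functions
$$f=\frac{u+\lambda/2}{1-\lambda/2},\qquad f'=\frac{u-\lambda/2}{1-\lambda/2}$$
have mean zero under $p$ and $p'$, respectively. They satisfy $fp+f'p'=p'-p$, and their variances add up to $\lambda/(1-\lambda/2)\le4(\ell/n)^2$.

Add these representations along the path from 1 to $j$. Each sampler occurs in at most two of them, so (1) gives $V(p_j-p_1)\le8\ell^2/n$.

Total variation is at most Hellinger distance, and hence
$$S\le1+\sum_j\int(p_{j+1}-p_j)_+\,d\mu\le1+\ell .$$
Apply Theorem 1 with $c=1$. ∎

### Proof of Theorem 2 and Corollary 2

Consider the points
$$t^{(i)}=\frac\varepsilon4\Big(1+\frac i{c+1}\Big),\qquad0\le i\le c+1 .$$
Let the priors $\Lambda_0$ and $\Lambda_1$ put mass $2^{-c}\binom{c+1}i$ on $t^{(i)}$ for even and odd $i$, respectively. Up to sign, the difference between the two prior means of a function is $2^{-c}$ times its $(c+1)$th finite difference. This vanishes for polynomials of degree at most $c$. Hence, if $t_2,\dots,t_m$ are drawn independently from either prior, the data have the same law.

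The $(c+1)$th derivative of $t/(1-t)$ is at least $(c+1)!$. So the two prior means of $\theta$ differ by an amount
$$\Gamma\ge(m-1)2^{-c}(c+1)!\Big\{\frac{\varepsilon}{4(c+1)}\Big\}^{c+1}\ge a\,m\varepsilon^{c+1},$$
where $a>0$ depends only on $c$.

Let $R=\theta+L-\sum_jB_j/c$. By (4),
$$R=\sum_j\Big[\frac{B_j}c\Big\{\frac1{(1-t_j)^2}-1\Big\}-\frac{t_j^2}{(1-t_j)^2}\Big].$$
The means $R_0$ and $R_1$ of $R$ under the two priors also differ by $\Gamma$. Under either prior the summands are independent, with second moments at most $C\varepsilon^3$ because $E(B_j/c)^2\le\varepsilon/2$. By Chebyshev's inequality, under prior $i$,
$$\Pr(|R-R_i|\ge\Gamma/4)\le\frac{C\varepsilon}{m\varepsilon^{2c}}\le\frac16,$$
provided that $\varepsilon_c$ is small enough.

The statistic $Y=\check\theta-\sum_jB_j/c$ has the same law under both priors. The events $\{|Y-R_i|<\Gamma/2\}$, $i=0,1$, are disjoint, so one of them has probability at most $1/2$. Under the corresponding prior,
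$$|\check\theta-\theta-L|=|Y-R|\ge\Gamma/4$$
with probability at least $1/3$. The same must hold for some fixed $(t_2,\dots,t_m)$. Because $V\le4m\varepsilon$, Theorem 2 follows with $a_c=a/8$.

In Corollary 2, sufficiency is Theorem 1. If $m\varepsilon^{2c+1}$ is bounded away from 0 along a subsequence, then $m\varepsilon^{2c}\to\infty$ there, and Theorem 2 excludes uniform efficiency. The last assertion follows from Theorem 2 and $EL^2=V$. ∎

### Proof of Theorem 3

(a) By (5), $G(\psi)$ is a randomized probability integral transform, and so is uniform on $(0,1)$. The function $G$ is continuous and nondecreasing, because $\pi_b$ decreases stochastically in $b$. Thus $\{\psi<\hat\psi_\alpha\}=\{G(\psi)<\alpha\}$. Moreover, $\psi=\hat\psi_\alpha$ implies $G(\psi)=\alpha$, an event of probability 0.

(b) *Step 1: The base design.* Define the base design by removing the last $s$ draws of both $P_1$ and $P_2$. Mark its quantities, for $g=p_2-p_1$, by the superscript $\circ$, and write $\sigma^2=V^\circ$.

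Replacing $f_j$ by $n_jf_j/n_j^\circ$ in (1) shows that passing to the base design increases each variance by a factor of at most $\{1-s/\min(n_1,n_2)\}^{-1}$. Hence $\eta^\circ\to0$ and $\sigma\to0$. Eventually $\min_jn_j^\circ\ge c$. By Lemma 1(a), $E(L^\circ L)=\int ug\,d\mu=V$, so
$$E(L^\circ-L)^2=\sigma^2-V=o(V).$$

*Step 2: A difference equation.* Given $K=k$, the retained sample consists of the base draws, $k$ further draws from $P_2$, and $s-k$ further draws from $P_1$. Define the symmetric function
$$X=\sum_iu^\circ(y_i)-\sum_jn_j^\circ E_ju^\circ-sE_1u^\circ .$$
Because $E_2u^\circ-E_1u^\circ=\sigma^2$, we have $X-k\sigma^2=L^\circ+L'$, where $L'$ is the centered sum over the $s$ further draws. Its variance is at most $\sigma^2s/\min(n_1^\circ,n_2^\circ)=o(\sigma^2)$.

Write $E^k$ for expectation given $K=k$. Replacing one base draw from $P_1$ by a draw from $P_2$ changes $k$ into $k+1$. Apply (A.1) to the base design, holding the further draws fixed. Uniformly in $0\le k<s$ and in test functions $\varphi$ of $\mathbf y$, this gives
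$$\big|E^{k+1}\varphi-E^k\varphi-E^k[\varphi\,(X-k\sigma^2)]\big|=o(\sigma).\tag{A.10}$$

Let $\pi=\pi_\psi$, extended by zero to all integers, and let $w_k=(k\sigma^2-X)/\sigma$. Define
$$R=\sigma^{-1}\sum_{k\in\mathbb Z}\big|\pi(k+1)-\pi(k)+\sigma w_k\pi(k)\big|.$$
The law of $\mathbf y$ given $K=k$ has density $(s+1)\pi(k)$ with respect to its marginal law. By (A.10), the terms with $0\le k<s$ therefore contribute $o(1)$ to $ER$. The terms $k=-1$ and $k=s$ contribute $O\{1/(s\sigma)\}=o(1)$. Thus $ER\to0$.

*Step 3: Conditional normality.* For a bounded function $f$ with Lipschitz derivative, summation by parts gives
$$\Big|\sum_k\pi(k)\{f'(w_k)-w_kf(w_k)\}\Big|\le\|f\|_\infty R+\tfrac12\sigma\|f''\|_\infty .$$
For every 1-Lipschitz function $h$, Stein's equation $f'(w)-wf(w)=h(w)-\int h\,d\Phi$ has a solution with $\|f\|_\infty\le2$ and $\|f''\|_\infty\le2$ (Chen, Goldstein, and Shao 2011, lemma 2.4). So the Wasserstein distance between $N(0,1)$ and the law of $w_K$ given $\mathbf y$ is at most $2R+\sigma=o_p(1)$. Because
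$$w_K=-L/V^{1/2}+o_p(1),$$
this also proves the asymptotic normality of $L/V^{1/2}$.

*Step 4: Tilting.* We have $\pi_{\psi+t\sigma}(k)\propto\pi(k)e^{-tw_k}$, so it remains to control the tails of $\pi$. The Alexandrov–Fenchel inequality for permanents (van Lint 1981) states that, for nonnegative rows,
$$\operatorname{per}(\dots,a,b)^2\ge\operatorname{per}(\dots,a,a)\operatorname{per}(\dots,b,b).$$
Applying it to positive matrices and passing to the limit shows that $W_k$, and hence $\pi(k)$, is log-concave in $k$ with no internal zeros.

Divide the integers into consecutive blocks of length $\lceil1/\sigma\rceil$, starting at the first $k$ with $w_k\ge0$. By log-concavity, the ratios of successive block masses are nonincreasing in each outward direction. By Step 3, each fixed ratio converges in probability to its normal counterpart, and the normal ratios tend to 0 in both tails.

Thus, for fixed $t$ and with probability tending to 1, all ratios beyond a fixed block are at most $e^{-2|t|-1}$. This gives uniform integrability of $e^{-tw_k}$, and the tilted law of $w_k$ converges in probability to $N(-t,1)$. Therefore
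$$G(\psi+t\sigma)=\Phi(w_K+t)+o_p(1).$$
By monotonicity, this holds uniformly for $t$ in compact sets. Because $w_K$ is bounded in probability, inversion gives $(\hat\psi_\alpha-\psi)/\sigma=z_\alpha-w_K+o_p(1)$, as required. ∎
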